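# A SHORT PROOF OF CONSISTENCY FOR ROBUST NEAREST-NEIGHBOR CLASSIFICATION IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof that the zero–one nearest-neighbor classifier of Chan and Hall, with its empirically chosen threshold, is consistent above their classification boundary. Exchanging components between two training vectors turns the noise into a sum of random signs, and the classifier's own normalization controls that sum at all thresholds simultaneously. One finite-sample inequality then covers both independent and dependent components. The theorem for dependent components is obtained in full, with three of its hypotheses removed. The theorem for independent components needs a mild tightness condition that is absent from its published statement. We prove it under that condition, and show that it is false if the condition is dropped.

**1. Introduction.** When two populations differ in only a few of very many components, and the data are heavy-tailed, Euclidean distance is a poor guide to classification. Chan and Hall [3] proposed recording only whether each component exceeds a threshold $t$, and applying the nearest-neighbor rule to the resulting zeros and ones. The threshold is raised until the difference $T(t)$ between the two nearest-neighbor distances is large relative to an empirical scale $S(t)$. Their Theorems 1 and 2, for independent and dependent components respectively, assert that the error rates tend to zero as dimension grows, even with one training vector per population.

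The difficulty is that the threshold, the scale and the nearest neighbors all depend on the same data. The direct approach is to center $T(t)$, bound its fluctuations in terms of its variance, and show that $S(t)^2$ is not much smaller than that variance. All of this has to be done uniformly in $t$, for heterogeneous and dependent components. The article [3] gives a heuristic variance calculation in this direction. It does not contain proofs of the two theorems, and we know of none elsewhere.

In this paper we show that those steps can be avoided. We use neither the mean nor the variance of $T$, no lower bound for $S$, and no approximating grid of thresholds. The proof rests on three observations.

- At an uninformative component, two training values are exchangeable. Such components therefore cannot, by themselves, push $|T|/S$ past the critical level.
- At most informative components, the two populations lie on opposite sides of the entire relevant range of thresholds. Each such component casts the same correct vote throughout that range.
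- Only the order of the data values matters. Cutting off a moving average at logarithmic lag leaves that order unchanged, with high probability.

The tools are the inequalities of Markov, Chebyshev and Hoeffding.

These ingredients have a long history. Conditioning on magnitudes in order to study a self-normalized sum is due to Efron [5]. Exchanging two samples and counting zero–one patterns is the method of Vapnik and Chervonenkis [9]. Our treatment of the noise follows the proof of the normalized form of their inequality; see Anthony and Shawe-Taylor [1]. Splitting a dependent sum into sums of independent terms goes back to Hoeffding [6], and was developed by Janson [7]. The use of residue classes with logarithmic spacing is already visible in condition (3.12) of [3].

The closest work on sparse signals is that of Arias-Castro and Wang [2]. They use normalized sums of signs to attain the detection boundaries of Donoho and Jin [4] without knowing the null distribution. Stoepker, Castro and Arias-Castro [8] develop a rank-based test for heterogeneous data. Those papers concern testing with independent observations, rather than the sign of a classification statistic at its first crossing.

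## 2. Methodology.

2.1. *Zero–one data.* We recall the classifier of [3]. The data are independent $p$-vectors $X_1,\ldots,X_m$, $Y_1,\ldots,Y_n$ and $Z$. Each $X_i$ is distributed as $X$, each $Y_j$ as $Y$, and $Z$ as one or the other. Superscripts denote components. For a threshold $t$, let $I_i^{(k)}$, $J_j^{(k)}$ and $K^{(k)}$ be the indicators of $X_i^{(k)}>t$, $Y_j^{(k)}>t$ and $Z^{(k)}>t$. Put

$$
T_{ij}(t)=\sum_{k=1}^p (I_i^{(k)}-J_j^{(k)})(1-2K^{(k)}),\qquad
S_{ij}(t)^2=\sum_{k=1}^p (I_i^{(k)}+J_j^{(k)}). \tag{2.1}
$$

Thus $T_{ij}=\|I_i-K\|^2-\|J_j-K\|^2$. Write $T(t)$ and $S(t)$ for $T_{ij}(t)$ and $S_{ij}(t)$ when $I_i$ and $J_j$ are the nearest neighbors of $K$ in their respective samples. Ties may be broken in any way. Regardless of how this is done,

$$
T(t)=\min_i\|I_i-K\|^2-\min_j\|J_j-K\|^2
$$

is a right-continuous step function of $t$.

2.2. *Choice of threshold.* Fix a lower limit $t_0>0$ and a critical level $z=z_p>0$. Call $t\ge t_0$ a *crossing* if $|T(t)|>zS(t)$. Let $\theta$ be the infimum of the crossings, or an arbitrary default value if there are none. The rule is:

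(2.2) assign $Z$ to the $X$ population if $T(\theta)\le0$, and to the $Y$ population if $T(\theta)>0$.

Its two error rates are the probabilities of wrong assignment when $Z$ is distributed as $X$ and as $Y$.

## 3. Theoretical properties.

3.1. *Summary.* Throughout, $m$ and $n$ are fixed and $p\to\infty$. Section 3.2 gives the assumptions common to both theorems, which are stated in Sections 3.3 and 3.4. We write $\xi_p$ for any sequence such that $\xi_p\to\infty$ and $\xi_p=O(p^\varepsilon)$ for every $\varepsilon>0$.

3.2. *Perturbations and scalability.* Let $\beta\in(\frac12,1)$ and $r\in(0,1)$ lie above the classification boundary:

$$
1-2\beta+r>0. \tag{3.1}
$$

Let $a_p$ solve $\sum_k P(X^{(k)}>a_p)=p^{1-r}$. The populations are related as follows:

(3.2) $Y$ is distributed as $X+\mu$, for a nonrandom vector $\mu$; the set $A=\{k:\mu^{(k)}\ne0\}$ has $N\asymp p^{1-\beta}$ elements; $\mu^{(k)}\ge a_p$ for $k\in A$; and $a_p\to\infty$.

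The part of the scalability assumption of [3] that we need is:

(3.3) for each $\varepsilon\in(0,r)$ there is a $C\in(0,1)$ with $\sum_k P(X^{(k)}>Ca_p)\le p^{1-r+\varepsilon}$ for all large $p$.

3.3. *Case of independent components.* In [3], the lower limit $t_0$ is required to be fixed and sufficiently large. We take this to mean that, for all large $p$,

$$
\frac1N\sum_{k\in A}P(|X^{(k)}|>t_0)\le\frac1{20}. \tag{3.4}
$$

Every sufficiently large $t_0$ has this property if the marginal distributions are tight. This covers identically distributed components, components of finitely many types (as in Section 2.3 of [3]), and the case where $E|X^{(k)}|^\varepsilon$ is uniformly bounded for some $\varepsilon>0$.

THEOREM 1. *If $X$ has independent components; if (3.1)–(3.3) hold; if $t_0$ is fixed and satisfies (3.4); and if $z_p=\xi_p(\log p)^{1/2}$; then both error rates of the rule (2.2) tend to zero.*

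This is Theorem 1 of [3], with (3.4) added and the assumption of polynomial growth of $a_p$ removed. The hypotheses printed in [3] do not guarantee that a $t_0$ satisfying (3.4) exists, and on their own they do not imply the conclusion.

To see this, take independent components, with $X^{(k)}$ having density $\frac12e^{-|x|}$ for odd $k$ and being uniform on $[-k,0]$ for even $k$. The marginals are continuous. For every $r\in(0,1)$ the solution $a_p$ is unique and equals $r\log p+O(1)$, and (3.3) holds with $C=1-\varepsilon/(2r)$. Add $a_p$ to $\lfloor p^{1-\beta}\rfloor$ components with even indices exceeding $p/2$. For any $(\beta,r)$ satisfying (3.1), all the printed hypotheses now hold.

However, each shift changes a marginal distribution by at most $2a_p/p$ in total variation. The laws of $X$ and $Y$ are therefore within $2a_pp^{-\beta}\to0$ of each other, and the two error rates of *every* classifier sum to at least $1-o(1)$.

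3.4. *Case of dependent components.* Here the model is the exponentiated moving average

$$
X^{(k)}=\nu_k+\sum_{h\ge1}\omega_hW_{h+k}^{\alpha_k}. \tag{3.5}
$$

The constants $\nu_k$ and $\alpha_k$ may depend on $p$, while the weights $\omega_h$ and the law of the $W_h$ do not. We assume that, for some $c>0$, $C_0>1$ and $\omega\in(0,1)$:

(3.6) (a) the $W_h$ are independent copies of a nonnegative variable $W$ that has a bounded density and satisfies $E(W^c)<\infty$; (b) $C_0^{-1}\le\alpha_k\le C_0$ and $|\nu_k|\le C_0$; and (c) $|\omega_h|\le C_0\omega^h$, and not all the $\omega_h$ vanish.

THEOREM 2. *If $X$ is given by (3.5) and (3.6); if (3.1)–(3.3) hold; if $t_0$ is fixed and sufficiently large; and if $z_p=\xi_p\log p$; then both error rates of the rule (2.2) tend to zero.*

This contains Theorem 2 of [3], with no added assumption. We do not need their condition (3.12) on logarithmically spaced marginals, their condition (3.10)(b) that $W$ be unbounded, or their growth bound on $a_p$.

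## 4. Technical arguments.

4.1. *An event on which classification is correct.* Put $\sigma=-1$ if $Z$ is distributed as $X$, and $\sigma=1$ if it is distributed as $Y$. Given $t_1>t_0$, let $\mathcal E$ be the event that, for every pair $(i,j)$,

$$
\sigma T_{ij}(t)\ge \tfrac12N-zS_{ij}(t)\quad\text{for all }t\in[t_0,t_1],
\qquad\text{and}\qquad zS_{ij}(t_1)<\tfrac14N. \tag{4.1}
$$

LEMMA 1. *On $\mathcal E$, the rule (2.2) classifies $Z$ correctly.*

PROOF. Since (4.1) holds for every pair, it holds for $T$ and $S$. Its two parts together give $\sigma T(t_1)>zS(t_1)$, so $t_1$ is a crossing. Its first part excludes $\sigma T(t)<-zS(t)$ on $[t_0,t_1]$, so $\sigma T(t)>0$ at every crossing in that interval. These crossings have infimum $\theta$, and $T$ is a right-continuous step function. Hence $\sigma T(\theta)>0$. $\square$

4.2. *A finite-sample bound.* In the next lemma $p$ is fixed, and $\ell$ is any positive integer.

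LEMMA 2. *Suppose that $Y$ is distributed as $X+\mu$, where $\mu$ has $N\ge1$ nonzero components, each at least $a_p$; that the components of $X$ within each residue class modulo $\ell$ are mutually independent; that (3.4) holds; and that $t_0<t_1<a_p-t_0$. Put $Q=\sum_kP(X^{(k)}>t_1)$. Then, for either value of $\sigma$,*

$$
1-P(\mathcal E)\le mn\left\{6p\,e^{-z^2/(2\ell)}+\frac{25\ell}{N}+\frac{16z^2(2Q+N)}{N^2}\right\}. \tag{4.2}
$$

PROOF. It suffices to show that, for a single pair $(i,j)$, the probability that (4.1) fails is at most the quantity in braces. Fix the pair and drop its subscripts. Write $D_k(t)=(I^{(k)}-J^{(k)})(1-2K^{(k)})$, so that $T=\sum_kD_k$, $|D_k|\le1$ and $\sum_kD_k^2\le S^2$.

*Step 1: Unperturbed components.* Hoeffding's inequality [6] states that, for independent fair signs $s_k$, constants $d_k$ and $\lambda>0$,

$$
P\Big\{\Big|\sum s_kd_k\Big|>\lambda\Big(\sum d_k^2\Big)^{1/2}\Big\}\le2e^{-\lambda^2/2}.
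$$

Let $G$ consist of the indices outside $A$ in one residue class. For $k\in G$ we have $D_k(t)=s_kd_k(t)$, where

$$
s_k=\operatorname{sgn}(X^{(k)}-Y^{(k)}),\qquad d_k(t)=|I^{(k)}-J^{(k)}|\,(1-2K^{(k)}),
$$

and $s_k$ is decided by a fair coin if $X^{(k)}=Y^{(k)}$.

Condition on $Z$ and on the unordered pairs $\{X^{(k)},Y^{(k)}\}$, $k\in G$. This fixes the functions $d_k$. The $s_k$ are conditionally independent fair signs, because interchanging $X^{(k)}$ and $Y^{(k)}$ for any set of $k\in G$ preserves the joint law of these pairs and $Z$.

The vector $(d_k(t))_{k\in G}$ changes only when $t$ passes one of $3|G|$ data values, and it vanishes for large $t$. It therefore takes at most $3|G|$ nonzero values. Apply Hoeffding's inequality to each of them, with $\lambda=z\ell^{-1/2}$, and remove the conditioning. Except with probability at most $6|G|e^{-z^2/(2\ell)}$,

$$
\Big|\sum_{k\in G}D_k(t)\Big|\le z\ell^{-1/2}\Big\{\sum_{k\in G}D_k(t)^2\Big\}^{1/2}\quad\text{for all }t.
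$$

Now add over the $\ell$ classes, using the union bound and the Cauchy–Schwarz inequality. Except with probability at most $6pe^{-z^2/(2\ell)}$,

$$
\Big|\sum_{k\notin A}D_k(t)\Big|\le zS(t)\quad\text{for all }t. \tag{4.3}
$$

*Step 2: Perturbed components.* Call $k\in A$ *good* if $X^{(k)}\le t_0$, $Y^{(k)}>t_1$, and $Z^{(k)}$ satisfies whichever of these two inequalities belongs to its population. For good $k$ and all $t\in[t_0,t_1]$ we have $I^{(k)}=0$, $J^{(k)}=1$ and $D_k(t)=2K^{(k)}-1=\sigma$.

Let $B$ be the number of indices in $A$ that are not good. Since $t_1-a_p<-t_0$, each of the three requirements fails with probability at most $P(|X^{(k)}|>t_0)$. So $E(B)\le3N/20$, by (3.4). Also, $B$ is a sum over $\ell$ classes of sums of independent indicators, so $\operatorname{var}(B)\le\ell N/4$ by the Cauchy–Schwarz inequality. Chebyshev's inequality gives $B\le N/4$, except with probability at most $25\ell/N$. In that case,

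$$
\sigma\sum_{k\in A}D_k(t)\ge N-2B\ge\tfrac12N\quad\text{for all }t\in[t_0,t_1]. \tag{4.4}
$$

Together, (4.3) and (4.4) give the first part of (4.1).

*Step 3: The scale at $t_1$.* We have $E\{S(t_1)^2\}\le2Q+N$. By Markov's inequality, the second part of (4.1) fails with probability at most $16z^2(2Q+N)/N^2$. $\square$

4.3. *Proof of Theorem 1.* Choose $0<\varepsilon<1-2\beta+r$, noting that this implies $\varepsilon<r$. Take $C$ from (3.3), and put

$$
t_1=Ca_p+1. \tag{4.5}
$$

Since $a_p\to\infty$ and $0<C<1$, we have $t_0<t_1<a_p-t_0$ for large $p$. Also $Q=O(p^{1-r+\varepsilon})$, and hence

$$
\frac{z^2(2Q+N)}{N^2}=O\big\{z^2\big(p^{\varepsilon-(1-2\beta+r)}+p^{\beta-1}\big)\big\}\to0, \tag{4.6}
$$

because $z$ grows more slowly than any power of $p$. Apply Lemma 2 with $\ell=1$. The other two terms in (4.2) tend to zero since $z^2/\log p\to\infty$ and $N\to\infty$. Lemma 1 completes the proof. $\square$

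4.4. *Proof of Theorem 2.* Keep $\varepsilon$ and $t_1$ as in Section 4.3. Construct each of the $m+n+1$ data vectors from its own independent sequence of $W$'s. Let a tilde indicate that the series in (3.5) is cut off after $h=\ell$. We shall apply Lemma 2 to the cut-off data, and then show that they are in the same order as the original data.

Reducing $c$ if necessary, assume $c\le1$. Put

$$
\gamma=c/C_0,\qquad M=p^{3/c},\qquad \delta=p^{-3}M^{-C_0}.
$$

*Step 1: Cutting off the series.* The function $x^\gamma$ is subadditive on $[0,\infty)$, and $E(W^{\gamma\alpha_k})\le1+E(W^c)$. Therefore, for every $\ell\ge0$,

$$
E\Big\{\Big(\sum_{h>\ell}|\omega_h|W_{h+k}^{\alpha_k}\Big)^{\gamma}\Big\}\le C_1\omega^{\gamma\ell}, \tag{4.7}
$$

where $C_1$ does not depend on $k$, $\ell$ or $p$. Take $\ell=\lceil b\log p\rceil$. As $\delta$ is a fixed power of $p$, Markov's inequality shows that, for a large enough constant $b$,

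$$
P(|X^{(k)}-\tilde X^{(k)}|>\delta)=O(p^{-2})\quad\text{uniformly in }k. \tag{4.8}
$$

Components of $\tilde X$ in the same residue class modulo $\ell$ involve disjoint sets of $W$'s, and so are independent. The bound (4.7) for the whole series gives $E|\tilde X^{(k)}|^\gamma\le C_0^\gamma+C_1$, so $\tilde X$ satisfies (3.4) for every sufficiently large fixed $t_0$. By (3.3), (4.5) and (4.8),

$$
\sum_kP(\tilde X^{(k)}>t_1)\le p^{1-r+\varepsilon}+O(p^{-1}),
$$

so (4.6) holds for $\tilde X$. Finally, $z^2/(\ell\log p)\to\infty$ and $\ell/N\to0$. By Lemma 2, the event $\mathcal E$ occurs for the cut-off data with probability tending to 1.

*Step 2: Preservation of order.* Let $q$ be the least index with $\omega_q\ne0$, and let $p$ be so large that $\ell\ge q$. By (3.6)(a), $W$ lies outside $[M^{-1},M]$ with probability $O(p^{-3})$. On that interval the derivative of $w^{\alpha_k}$ is at least $C_0^{-1}M^{-C_0}$. Since $W$ has a bounded density, it follows that

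$$
\sup_{k,x}P(|\omega_qW^{\alpha_k}-x|\le2\delta)=O(p^{-3}+M^{C_0}\delta)=O(p^{-3}). \tag{4.9}
$$

The $k$th component of a cut-off data vector contains the term $\omega_qW_{q+k}^{\alpha_k}$. The variable $W_{q+k}$ contributes to no other term of that component, to no later component of that vector, and to no other vector. Condition on all the remaining $W$'s and apply (4.9). This shows that any two of the $(m+n+1)p$ cut-off data values are within $2\delta$ of each other with probability $O(p^{-3})$. The same bound applies to one such value and either $t_0$ or $t_1$.

There are $O(p^2)$ of these comparisons. Hence, with probability $1-O(p^{-1})$, all the gaps exceed $2\delta$ and, by (4.8), every original data value is within $\delta$ of its cut-off version. In that case some increasing bijection of the real line fixes $t_0$ and $t_1$ and carries each cut-off value to the corresponding original value.

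Such a bijection merely reparametrizes $t$ in (4.1), so $\mathcal E$ occurs for the original data if it occurs for the cut-off data. Thus $P(\mathcal E)\to1$, and Lemma 1 completes the proof. $\square$

## REFERENCES

[1] ANTHONY, M. and SHAWE-TAYLOR, J. (1993). A result of Vapnik with applications. *Discrete Appl. Math.* **47** 207–217.

[2] ARIAS-CASTRO, E. and WANG, M. (2017). Distribution-free tests for sparse heterogeneous mixtures. *TEST* **26** 71–94. arXiv:1308.0346.

[3] CHAN, Y.-B. and HALL, P. (2009). Robust nearest-neighbor methods for classifying high-dimensional data. *Ann. Statist.* **37** 3186–3203. arXiv:0909.0184.

[4] DONOHO, D. and JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

[5] EFRON, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

[6] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

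[7] JANSON, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24** 234–248.

[8] STOEPKER, I. V., CASTRO, R. M. and ARIAS-CASTRO, E. (2023). Sparse anomaly detection across referentials: A rank-based higher criticism approach. arXiv:2312.04924.

[9] VAPNIK, V. N. and CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
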